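# Deep Linear Heads Trained with Weight Decay Provably Shield Easy Classes from Hard Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Appending linear layers to a network trained with weight decay is known to produce neural collapse. These layers add no expressive power, and collapse describes only the training data, so it is unclear what they do to predictions on new inputs. We answer this question for minimum-norm ReLU interpolators with $L_1$ non-linear and $L_2$ linear layers, $L=L_1+L_2$. Each linear combination of the $K$ labels is a scalar task. We prove that all these tasks are fitted simultaneously with complexity at most $(eK)^{L_1/2}\rho^{L_2/L}\rho_{\max}^{L_1/L}$, where $\rho$ is the complexity of the task trained alone and $\rho_{\max}$ is that of the hardest task. With one non-linear layer, the overhead over training alone is at most $\sqrt K$ times the NC2 metric, and no interpolator can guarantee less than $\sqrt K/2$. In this case the exponent is also sharp for the test error: for every $M$, there is a four-class problem on which $M$ linear layers fail to learn an easy distinction and $M+1$ succeed. On a related problem, adding linear layers reduces the sample complexity from exponential to at most quadratic in the dimension. To our knowledge, these are the first sample-complexity separations between linear heads of different depths.

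## 1 Introduction

Papyan et al. (2020) found that trained classifiers arrange their last-layer features in a rigid way, known as *neural collapse* (NC). The samples of a class share one feature vector (NC1), these vectors form an orthogonal frame or a regular simplex (NC2), and they align with the last weight matrix (NC3). Most explanations treat the features as free variables. Jacot et al. (2024) avoided this simplification by ending the network with several linear layers. Weight decay balances these layers, which gives NC1. At global minimizers, NC2 and NC3 follow as the linear head gets deeper.

The head could be a harmless device that only redraws the features. It leaves the function class unchanged, and for a ReLU network with scalar output it does not even change the minimum-norm predictor. We ask: *with several classes, does the linear head change what is learned, and does the resulting NC2 say anything about the predictor?*

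Both answers are positive. The head controls negative transfer, that is, the extent to which hard distinctions between classes spoil the learning of easy ones. Our contributions are the following.

- First, for ReLU backbones of any depth, we bound the complexity with which an optimal network fits each combination of labels. A logarithmically deep head fits every task as simply as a network trained on that task alone, up to a factor that depends only on $K$ and $L_1$. This gives a test error bound for each task that is unaffected by noise in the others.
- Next, we show that the NC2 metric bounds this overhead, and that NC2 is governed from both sides by the spread of the task difficulties. For one non-linear layer, the bound on the overhead extends to locally optimal networks, with a constant that is best possible within a factor of 2.
- Finally, we show that the interference permitted by these bounds does occur. A network with a short head can ignore an input coordinate that reveals the label, and memorize noise instead. This yields a strict hierarchy in the number of linear layers and an exponential gap in sample complexity.

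The results concern minimizers. We do not analyze gradient descent, and we prove sharpness only for one non-linear layer.

## 2 Related Work

**Neural collapse.** Linear heads on unconstrained features are studied by Dang et al. (2023) and Garrod et al. (2026). Beyond that model, the closest work is Jacot et al. (2024), whose architecture and metrics we adopt. Súkeník et al. (2025) prove that collapse is asymptotically optimal in deep ResNets and transformers. These results describe the training features.

The link with generalization has been questioned by Hui et al. (2022). Galanti et al. (2022) derive few-shot guarantees from small within-class variability, and Wu and Mondelli (2025) obtain NC1 together with small test error on well-separated data. Our bounds use NC2 and make no separation assumption. NC1 cannot replace it: for $M\ge2$ in Theorem 5.1, NC1 is exact on both sides of the threshold.

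**Implicit bias.** Weight decay on linear layers induces a Schatten penalty (Dai et al., 2021; Ongie and Parhi, 2026), whose first correction at large depth is a log-determinant (Jacot, 2023). Parkinson et al. (2025) place linear layers at the *input* and obtain a bias towards multi-index models. Parkinson et al. (2024) separate the sample complexities of ReLU networks of depth two and three. In our separations, all depths represent the same functions.

With one hidden layer and several outputs, weight decay makes tasks share neurons (Shenouda et al., 2024). A task can then reuse the neurons of other tasks at a quadratic cost (Lippl and Lindsey, 2024; Nakhleh et al., 2024). Our lower bounds exploit this known mechanism.

**Optimal design.** With one non-linear layer, the squared norms of the neurons can be read as an experimental design. The head then imposes the $\Phi_{1/L_2}$ criterion of Kiefer (1974), which ranges from A-optimality at $L_2=1$ to D-optimality as $L_2\to\infty$. Lemma A.1 is a form of the equivalence condition of Kiefer and Wolfowitz (1960). The factor $\sqrt K$ has the same origin as in the Kadec–Snobar theorem and the position of Lewis (1978). Those ideas are classical. What we add is their connection with NC2, the treatment of deep backbones, and the separations.

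## 3 A Deep Head Fits All Combinations of Labels Near-Optimally

**Notation and problem setup.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms, and $\kappa$ for the condition number. The letter $C$ denotes absolute constants, and $C_M$, $C_L$ denote constants that depend only on the subscript.

Let $\sigma$ be the ReLU, let $L_1,L_2\ge1$ and $L=L_1+L_2$. The network with parameters $\theta=(W_\ell)_{\ell\le L}$ is

$$f(x)=A\,\sigma(W_{L_1}\cdots\sigma(W_1x)),\qquad A=W_L\cdots W_{L_1+1}.$$

The case $L_2=1$ is an ordinary ReLU network. We set $P=W_LW_L^\top$.

The columns of $X$ are the $N$ training inputs, and $Y\in\mathbb R^{K\times N}$ holds their one-hot labels, with every class present. The output of layer $\ell$ on $X$ is $Z_\ell$. An *interpolator* is a network with $Z_L=Y$, and we assume that one exists.

An interpolator is *optimal* if it minimizes $\|\theta\|$ among interpolators with the same depths and arbitrary widths. Optimal interpolators exist, and hidden widths $N^2$ suffice (Lemma B.1). At such widths, as $\lambda\to0$, every limit point of global minimizers of $\frac12\|Z_L-Y\|_F^2+\frac\lambda2\|\theta\|^2$ is optimal.

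A *task* is a unit vector $v\in\mathbb R^K$. Its targets are $v^\top Y$, and the network answers it with $v^\top f$. Examples are one class against another, or a union of classes against the rest. The *complexity* of a scalar function $g$ and the *difficulty* of a task are

$$\mathcal N(g)=\inf\Big\{\|a\|\prod_{\ell=1}^{L_1}\|U_\ell\|_F:\ g(x)=a^\top\sigma(U_{L_1}\cdots\sigma(U_1x))\text{ for all }x\Big\},$$

$$\rho(v)=\inf\{\mathcal N(g):\ g(X)=v^\top Y\}.$$

By rescaling layers and the AM–GM inequality, an optimal scalar network trained on task $v$ alone has squared norm $L\rho(v)^{2/L}$. Its complexity is exactly $\rho(v)$, whatever $L_2$ is. We measure the price of training all classes together by the *overhead*

$$\mathrm{Ov}(f)=\sup_{\|v\|=1}\frac{\mathcal N(v^\top f)}{\rho(v)}\ \ge 1.$$

Let $\rho_{\max}$ and $\rho_{\min}$ be the supremum and infimum of $\rho$ over tasks, and let $\Delta=\rho_{\max}/\rho_{\min}$. If all inputs have norm at most $b$, then $\rho_{\min}\ge1/(b\sqrt K)$, because $|g(x)|\le\mathcal N(g)\|x\|$.

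**Theorem 3.1.** *Every optimal interpolator satisfies, for every task $v$,*

$$\mathcal N(v^\top f)\le(eK)^{L_1/2}\,\rho(v)^{L_2/L}\,\rho_{\max}^{L_1/L}.\tag{1}$$

*In particular, $\mathrm{Ov}(f)\le(eK)^{L_1/2}\Delta^{L_1/L}$.*

The bound is a geometric mean of the task's own difficulty and that of the hardest task. The weight on the former is the fraction of layers that are linear. Once $L_2\ge L_1\log\Delta$, the other tasks contribute at most a factor $e$.

Since $\mathcal N$ is a property of the function on the whole input space, standard tools turn (1) into a guarantee on new data.

**Proposition 3.2.** *Draw $n$ independent samples $(x,y)$ with $\|x\|\le b$ and $y$ one-hot. With probability at least $1-\delta$, every network that fits these samples and every task $v$ satisfy*

$$\mathbb E\min\{1,|v^\top(f(x)-y)|\}\le C\,\frac{\sqrt{L_1}\,\big(1+b\,\mathcal N(v^\top f)\big)+\sqrt{\log(1/\delta)}}{\sqrt n}.$$

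The training set may contain arbitrary further points. As an example, fix $K$, $L_1$ and $b$. Suppose that the indicator of a superclass has bounded complexity, while the labels inside it are pure noise with $\rho_{\max}\le n^{O(1)}$. Then a head of depth $L_1\log n$ learns the superclass at rate $O(n^{-1/2})$, although the same network memorizes the noise.

**Proof sketch.** A balanced head costs $L_2\operatorname{tr}(AA^\top)^{1/L_2}$. After subtracting $KL_2$, this tends to $\log\det AA^\top$, which changes only by a constant under an invertible linear recoding of the labels. A deep head therefore rewards a relative improvement on an easy task as much as one on a hard task.

To use this at finite depth, we place a network specialized to $v$ next to the backbone and mix its output into the head. This is a rank-one update of $(AA^\top)^{-1}$. It lowers the total norm unless the readout $A^\top v$ is already small. Complete proofs of all results are in Appendix A.

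## 4 Orthogonality of Class Means (NC2) Controls the Overhead

Following Jacot et al. (2024), the NC2 metric is the condition number of the matrix of class means of $Z_{L-1}$. For $L_2\ge2$, the interpolators of this section satisfy $Z_{L-1}=W_L^+Y$ (Lemma B.2). Hence they have no within-class variability, and $\mathrm{NC2}=\kappa(W_L)$.

### 4.1 Global Minimizers

**Theorem 4.1.** *Let $L_2\ge\max\{2,L_1\}$. Every optimal interpolator satisfies*

$$\mathrm{Ov}(f)\le\big(2\sqrt K\cdot\mathrm{NC2}\big)^{L_1},\tag{2}$$

$$\Big(\frac{\Delta}{(4K)^{L_1/2}}\Big)^{1/L}\le\mathrm{NC2}\le\Big((eK)^{L_1/2}\Delta\Big)^{1/L_2}.\tag{3}$$

By (2), one number computed from the training features certifies that infinitely many tasks are fitted near-optimally. By (3), this number measures the spread of the task difficulties per layer.

The upper bound in (3) also reduces the depth needed for collapse. Let $c$ be the squared norm of a backbone with $Z_{L_1}=Y$. Theorem 5.2 of Jacot et al. (2024), stated for smooth activations, bounds $\log\kappa(A)=L_2\log\mathrm{NC2}$ by a quantity containing $c/2$ and $\frac12L_1K\log K$. Since $\Delta\le b\sqrt K(c/L_1)^{L_1/2}$, our bound for wide ReLU networks is logarithmic in both $c$ and $K$.

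### 4.2 Local Minimizers with One Non-Linear Layer

Let $L_1=1$. Then $\mathcal N$ is the variation norm, the infimum of $\sum_j|a_j|\|u_j\|$ over representations $g(x)=\sum_ja_j\sigma(u_j^\top x)$, and $\rho$ extends to a norm on $\mathbb R^K$.

We call an interpolator *locally optimal* if it is a local minimizer of $\|\theta\|$ among interpolators, and remains one after any number of zero neurons is added to the first layer. Conditions of this type appear in Haeffele and Vidal (2017). Optimal interpolators are locally optimal.

**Theorem 4.2.** *Let $L_1=1$ and $L_2\ge1$. Every locally optimal interpolator satisfies, for every task $v$,*

$$v^\top P^Lv\le\rho(v)^2\le\mathcal N(v^\top f)^2\le\operatorname{tr}(P)\;v^\top P^{L-1}v.\tag{4}$$

*Consequently,*

$$\mathrm{Ov}(f)\le\sqrt K\,\kappa(W_L),\qquad\mathcal N(v^\top f)\le\sqrt K\,\rho(v)^{1-1/L}\rho_{\max}^{1/L}.\tag{5}$$

Thus a collapsed, locally optimal network has overhead at most $\sqrt K$. No other way of choosing the network can guarantee much less.

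**Proposition 4.3.** *Let $L_1=1$, $X=[I_K,-I_K]$ and $Y=[I_K,I_K]$. Every interpolator has $\mathrm{Ov}(f)\ge\sqrt K/2$.*

With NC2 read as $\kappa(W_L)$, Theorems 3.1, 4.1 and 4.2 use only that $Y$ has rank $K$. At widths $N^2$, a global minimizer of any loss plus weight decay is an optimal interpolator of its own outputs. The theorems therefore also hold at every $\lambda>0$ with $Z_L$ in place of $Y$, provided $Z_L$ has rank $K$.

**Proof sketch.** Balancedness expresses the readout norms and the backbone norm through $P$. Theorem 4.1 then follows from the estimates behind Theorem 3.1. When $L_1=1$, the cost and the benefit of a small additional branch are of the same order. An infinitesimal branch is then enough, and it gives the first inequality in (4).

## 5 Test Error Separates Linear Heads of Different Depths

Throughout this section, $L_1=1$ and $K=4$. Inputs have the form $(x_0,x_1,p,q)\in\mathbb R\times\mathbb R\times\mathbb R^d\times\mathbb R^d$. Fix $\epsilon,\gamma\in(0,1]$ and let $Q_d=\{\pm d^{-1/2}\}^d$.

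- Class 1 is uniform on the $2d$ points $(1,0,\pm\epsilon e_k,0)$.
- Class 2 is uniform on the $2d$ points $(1,0,0,\pm\epsilon e_k)$.
- Classes 3 and 4 consist of the points $x(\xi,z)=(-1,\gamma\xi,z,z)$, with $\xi=1$ and $\xi=-1$ respectively, and $z$ uniform on $Q_d$.

Classes 1 and 2 are hard to tell apart when $\epsilon$ is small. Classes 3 and 4 are easy, since the coordinate $x_1$ reveals the label and $z$ is noise.

We study the score $g=f_3-f_4$, which should equal $\xi$. For uniform $\xi$ and $z$, define

$$\mathrm{err}(f)=\Pr\big[\xi\,g(x(\xi,z))\le\tfrac12\big],\qquad\mathrm{sens}(f)=\max_z|g(x(1,z))-g(x(-1,z))|.$$

If $\mathrm{sens}(f)\le1$, then $\mathrm{err}(f)\ge1/2$ and $\mathbb E(g-\xi)^2\ge(1-\mathrm{sens}(f)/2)^2$. So a score with vanishing sensitivity is asymptotically no better in square loss than predicting zero.

### 5.1 Every Additional Layer Matters

**Theorem 5.1.** *Fix an integer $M\ge1$, and let $d=400n$, $\gamma=n^{-1/4}$ and $\epsilon=n^{-(2M+1)/8}$. Train on all points of classes 1 and 2 and on $n$ independent points $x(\xi_i,z_i)$. With probability at least $1-3/n$, every locally optimal interpolator satisfies:*

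1. *If $L_2\le M$, then $\mathrm{sens}(f)\le C_M\,n^{-1/(8M)}$. In particular, $\mathrm{err}(f)\ge1/2$ for large $n$.*
2. *If $L_2\ge M+1$, then $\mathrm{err}(f)\le C_M\,n^{-1/(8M+16)}$.*

Failure occurs at exactly those depths at which (5) and Proposition 3.2 stop guaranteeing success. The case $M=1$ says that an ordinary two-layer ReLU network fails and that one extra linear layer repairs it.

### 5.2 An Exponential Gap

The second separation uses independent samples from four equally likely classes.

**Theorem 5.2.** *Fix an integer $M\ge1$, and let $d$ be even, $\gamma=d^{-1/2}$ and $\epsilon=4^{-(M+1)d}$. Train on $N\ge d^2$ independent samples from the uniform mixture of the four classes. With probability tending to 1 as $d\to\infty$, uniformly in $N$, every locally optimal interpolator satisfies:*

1. *If $L_2\le M$ and $N\le2^{d/4}$, then $\mathrm{sens}(f)\le C_M/\sqrt d$. In particular, $\mathrm{err}(f)\ge1/2$.*
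2. *If $L_2\ge(M+1)d$, then $\mathrm{err}(f)\le C\sqrt{d/N}$.*

By (5) and Proposition 3.2, a gap of this size requires an exponentially small $\epsilon$.

**Proof sketch.** The positive statements follow from (5) and Proposition 3.2. For the negative ones, note that separating classes 1 and 2 requires very large neurons. Every sign vector $s\in Q_d$ is an equally good direction for them. The network can use this freedom, at no cost, to pick directions that memorize the noise vectors $z_i$. With a short head, reading the easy labels from these neurons is cheaper than building a neuron for $x_1$. The next proposition makes this precise.

**Proposition 5.3.** *Let the training set consist of all points of classes 1 and 2, possibly repeated, and of points $x(\xi_i,z_i)$. Suppose that real numbers $(\nu_s)_{s\in Q_d}$ satisfy*

$$\sum_s\nu_s=0,\qquad\sum_s\nu_s|s^\top z_i|=\xi_i\quad\text{for all }i.\tag{6}$$

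*Set $r=\sum_s|\nu_s|$ and $T=2\sqrt{2d}/\epsilon$. Then every locally optimal interpolator satisfies*

$$\mathrm{sens}(f)\le C_L\,\gamma\,\max\big\{1,\,(r\,T^{-1/L})^{L/L_2}\big\}.$$

Lemmas B.3 and B.4 solve (6) with $r\le8\sqrt n$ and $r\le d2^d$ in the two settings.

## References

- Dai, Karzand, Srebro (2021). Representation costs of linear neural networks: analysis and design. NeurIPS.
- Dang et al. (2023). Neural collapse in deep linear networks: from balanced to imbalanced data. arXiv:2301.00437.
- Galanti, György, Hutter (2022). On the role of neural collapse in transfer learning. ICLR.
- Garrod, Keating, Thrampoulidis (2026). The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087.
- Golowich, Rakhlin, Shamir (2018). Size-independent sample complexity of neural networks. COLT.
- Haeffele, Vidal (2017). Global optimality in neural network training. CVPR.
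- Hui, Belkin, Nakkiran (2022). Limitations of neural collapse for understanding generalization in deep learning. Preprint.
- Jacot (2023). Bottleneck structure in learned features: low-dimension vs regularity tradeoff. NeurIPS.
- Jacot, Golikov, Hongler, Gabriel (2022). Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. NeurIPS.
- Jacot, Súkeník, Wang, Mondelli (2024). Wide neural networks trained with weight decay provably exhibit neural collapse. arXiv:2410.04887.
- Kiefer (1974). General equivalence theory for optimum designs (approximate theory). Ann. Statist.
- Kiefer, Wolfowitz (1960). The equivalence of two extremum problems. Canad. J. Math.
- Lewis (1978). Finite dimensional subspaces of $L_p$. Studia Math.
- Lippl, Lindsey (2024). Inductive biases of multi-task learning and finetuning: multiple regimes of feature reuse. NeurIPS.
- Lyubarskii, Vershynin (2010). Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory.
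- Nakhleh, Shenouda, Nowak (2024). A new neural kernel regime: the inductive bias of multi-task learning. NeurIPS.
- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Ongie, Parhi (2026). Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.
- Papyan, Han, Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. PNAS.
- Parkinson, Ongie, Willett (2025). ReLU neural networks with linear layers are biased towards single- and multi-index models. SIAM J. Math. Data Sci.
- Parkinson, Ongie, Willett, Shamir, Srebro (2024). Depth separation in norm-bounded infinite-width neural networks. COLT.
- Shenouda, Parhi, Lee, Nowak (2024). Variation spaces for multi-output neural networks. JMLR.
- Súkeník, Lampert, Mondelli (2025). Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv:2505.15239.
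- Szarek (1976). On the best constants in the Khinchin inequality. Studia Math.
- Wu, Mondelli (2025). Neural collapse beyond the unconstrained features model. arXiv:2501.19104.

## Appendix A: Deferred Proofs

Let $p_1\ge\dots\ge p_K>0$ be the eigenvalues of $P$. By Lemma B.2 and the definition of $\mathcal N$,

$$\rho(v)^2\le\mathcal N(v^\top f)^2\le\alpha(v)\,(\operatorname{tr}P)^{L_1},\qquad\alpha(v):=\|A^\top v\|^2=v^\top P^{L_2}v.\tag{7}$$

We use Jensen's inequality in the form $v^\top H^sv\le(v^\top H^tv)^{s/t}$, for $H\succeq0$, unit $v$ and $0<s\le t$.

### Proof of Theorem 3.1

Write $m=L_2$, $H=AA^\top=P^m$, $\alpha=\alpha(v)$ and $t=\rho(v)^{2/L}$. The head has squared norm $m\operatorname{tr}H^{1/m}$. By the singular value decomposition, any matrix $A'$ is a product of $m$ matrices of total squared norm $m\operatorname{tr}(A'A'^\top)^{1/m}$.

Take an optimal scalar network for task $v$, which exists by Lemma B.1. Each of its non-linear layers has squared norm $t$, and its readout $a$ has $\|a\|^2=t^m$. Run its backbone in parallel with that of $f$, by stacking the first layers and making the later ones block diagonal. This adds $L_1t$ to the squared norm. On the combined features, use the head

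$$A'=\big[(I-cv^\top)A,\ \ ca^\top\big],\qquad c=\frac{Hv}{\alpha+t^m}.$$

The output on $X$ is $Y-cv^\top Y+cv^\top Y=Y$, so the new network interpolates. By the Sherman–Morrison formula,

$$A'A'^\top=H-\frac{Hvv^\top H}{\alpha+t^m}=\big(H^{-1}+t^{-m}vv^\top\big)^{-1}.$$

For $\tau\ge0$, let $H_\tau=(H^{-1}+\tau vv^\top)^{-1}$ and $\alpha_\tau=v^\top H_\tau v=\alpha/(1+\tau\alpha)$. Their derivatives are $-H_\tau vv^\top H_\tau$ and $-\alpha_\tau^2$. Jensen's inequality gives

$$\frac{d}{d\tau}\Big(m\operatorname{tr}H_\tau^{1/m}-m\,\alpha_\tau^{1/m}\Big)=-v^\top H_\tau^{1+1/m}v+\alpha_\tau^{1+1/m}\le0.$$

At $\tau=t^{-m}$ we have $\alpha_\tau\le t^m$. Hence the squared norm of the head changes by at most $mt-m\alpha^{1/m}$, and the total changes by at most $Lt-m\alpha^{1/m}$. By optimality this is non-negative, so

$$\alpha(v)\le(L/L_2)^{L_2}\rho(v)^{2L_2/L}\le e^{L_1}\rho(v)^{2L_2/L}.\tag{8}$$

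Next, optimal scalar networks for the tasks $e_1,\dots,e_K$, run in parallel, form an interpolator. Since $\|\theta\|^2=L\operatorname{tr}P$,

$$\operatorname{tr}P\le\sum_k\rho(e_k)^{2/L}\le K\rho_{\max}^{2/L}.\tag{9}$$

Substituting (8) and (9) in (7) proves (1). ∎

### Proof of Proposition 3.2

We use Theorem 1 of Golowich et al. (2018). It states that depth-$D$ ReLU networks of any width, whose layers have Frobenius norms at most $R_1,\dots,R_D$, have Rademacher complexity at most $b(\sqrt{2D\log2}+1)\prod_\ell R_\ell/\sqrt n$ on $n$ inputs of norm at most $b$.

For an integer $j\ge1$, rescaling layers shows that the class $\{g:b\,\mathcal N(g)<j\}$ has Rademacher complexity at most $Cj\sqrt{L_1/n}$. The class $\{y\mapsto v^\top y:\|v\|=1\}$ has Rademacher complexity at most $1/\sqrt n$. By contraction, the losses $\min\{1,|g(x)-v^\top y|\}$ have Rademacher complexity at most $Cj\sqrt{L_1/n}$.

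With probability at least $1-\delta2^{-j}$, every such loss with zero empirical mean therefore has expectation at most

$$Cj\sqrt{L_1/n}+\sqrt{\log(2^j/\delta)/(2n)}.$$

Take a union bound over $j$, and choose $g=v^\top f$ and $j=\lfloor b\,\mathcal N(g)\rfloor+1$. ∎

### Proof of Theorem 4.1

The function $(1+x)^{1+1/x}$ is increasing and equals 4 at $x=1$. Taking $x=L_1/L_2$ gives $(L/L_2)^L\le4^{L_1}$. Since $p_K^{L_2}\le\alpha(v)$, the first inequality in (8) yields

$$p_K^L\le\alpha(v)\,p_K^{L_1}\le\alpha(v)^{L/L_2}\le4^{L_1}\rho(v)^2.\tag{10}$$

We have $\mathrm{NC2}^2=p_1/p_K$, so $\operatorname{tr}P\le K\,\mathrm{NC2}^2p_K$. Together with (7) and (10), this proves (2).

By (10), $p_K^L\le4^{L_1}\rho_{\min}^2$. By (7), $\rho_{\max}^2\le K^{L_1}p_1^L$. These give the lower bound in (3).

Finally, (8) at a top eigenvector of $P$ gives $p_1^{L_2}\le e^{L_1}\rho_{\max}^{2L_2/L}$. At a bottom eigenvector, (7) and (9) give $\rho_{\min}^2\le p_K^{L_2}K^{L_1}\rho_{\max}^{2L_1/L}$. These give the upper bound. ∎

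### Proof of Theorem 4.2

We prove a statement about several tasks at once, which is also needed for Section 5.

**Lemma A.1.** *Let $L_1=1$ and let $\theta$ be locally optimal. If matrices $U,B,V$ satisfy $\|U\|_F\le1$, $\|B\|_{op}\le1$ and $V^\top Y=B\,\sigma(UX)$, then $\operatorname{tr}(V^\top P^LV)\le1$.*

*Proof.* Let $D=W_2A^\top V$. For small $t>0$, replace the first two layers by

$$W_1'=\begin{bmatrix}W_1\\ \sqrt t\,U\end{bmatrix},\qquad W_2'=\big[W_2-tDV^\top A,\ \ \sqrt t\,DB\big].$$

As $t\to0$, these parameters tend to $\theta$ padded with zero neurons. The output of the second layer is $Z_2-tDV^\top Y+tDB\,\sigma(UX)=Z_2$, so the network still interpolates.

Since $\langle W_2,DV^\top A\rangle=\|D\|_F^2$, the squared norm changes by

$$t\big(\|U\|_F^2+\|DB\|_F^2-2\|D\|_F^2\big)+O(t^2)\le t\big(1-\|D\|_F^2\big)+O(t^2).$$

Local optimality forces $\|D\|_F\le1$. By Lemma B.2, $\|D\|_F^2=\operatorname{tr}(V^\top P^LV)$. ∎

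Now let $v^\top Y=a^\top\sigma(UX)$ with $\|U\|_F=1$. The lemma with $V=v/\|a\|$ and $B=a^\top/\|a\|$ gives $v^\top P^Lv\le\|a\|^2$. Taking the infimum proves the first inequality in (4), and the others are (7).

The first bound in (5) follows from $v^\top P^{L-1}v\le\rho(v)^2/p_K$ and $\operatorname{tr}P\le Kp_1$. The second follows from $v^\top P^{L-1}v\le(v^\top P^Lv)^{1-1/L}$ and $p_1^L\le\rho_{\max}^2$. ∎

### Proof of Proposition 4.3

Let $v_\pm$ be the positive and negative parts of a task $v$. The function $|v_+^\top x|-|v_-^\top x|$ fits the task, so $\rho(v)\le2\|v_+\|+2\|v_-\|\le2\sqrt2$.

The even part of an interpolator has the form $\sum_jb_j|u_j^\top x|$, with $b_j\in\mathbb R^K$ and pairwise non-parallel unit vectors $u_j$. Such expansions are unique, because the terms have kinks on different hyperplanes. The even part of $\sigma(t)$ is $|t|/2$, so $\mathcal N(v^\top f)\ge2\sum_j|v^\top b_j|$.

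Interpolation gives $K=\sum_{j,k}b_{jk}|u_{jk}|\le\sum_j\|b_j\|$. For $v$ uniform on $\{\pm K^{-1/2}\}^K$, Khintchine's inequality with the constant of Szarek (1976) gives $\mathbb E|v^\top b_j|\ge\|b_j\|/\sqrt{2K}$. Hence some task has $\mathcal N(v^\top f)\ge\sqrt{2K}\ge\frac12\sqrt K\rho(v)$. ∎

### Proof of Proposition 5.3

Use the orthonormal tasks

$$w_1=\frac{e_1-e_2}{\sqrt2},\quad w_2=\frac{e_3-e_4}{\sqrt2},\quad w_3=\frac{e_1+e_2}{\sqrt2},\quad w_4=\frac{e_3+e_4}{\sqrt2}.$$

Set $\tau_k=(w_k^\top P^Lw_k)^{1/L}>0$ and $S=\tau_2+\tau_3+\tau_4$. By Lemma B.2 and Jensen's inequality,

$$\|A^\top w_k\|^2\le\tau_k^{L-1},\qquad\|W_1\|_F^2=\operatorname{tr}P\le\tau_1+S.\tag{11}$$

The tasks $w_3$ and $w_4$ are fitted by $\sigma(x_0)/\sqrt2$ and $\sigma(-x_0)/\sqrt2$. By (4), $\tau_3,\tau_4\le1$. Let $\omega$ be the squared norm of the column of $W_1$ that multiplies $x_1$.

**The cost of the hard task.** For a scalar function $h$, let $\Phi(h)$ be its sum over the $2d$ points of class 1 minus its sum over the $2d$ points of class 2. Interpolation gives $\Phi(w_1^\top f)=2\sqrt2\,d$. For all real $\beta$ and $t$,

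$$\sigma(\beta+t)+\sigma(\beta-t)-2\sigma(\beta)=\sigma(|t|-|\beta|)\in[0,|t|].$$

Hence a neuron with weights $u=(u_0,u_1,u_p,u_q)$ satisfies

$$|\Phi(\sigma(u^\top\cdot))|\le\epsilon\max\{\|u_p\|_1,\|u_q\|_1\}\le\epsilon\sqrt d\,\sqrt{\|u\|^2-u_1^2}.$$

Summing over the neurons of $f$, and using Cauchy–Schwarz and (11), we obtain

$$T^2\le\|A^\top w_1\|^2\big(\|W_1\|_F^2-\omega\big)\le\tau_1^{L-1}(\tau_1+S-\omega).\tag{12}$$

**One set of neurons for both tasks.** Put $\mu_s=|\nu_s|/r$. For each $s\in Q_d$, let $U$ contain the four rows

$$\tfrac12\sqrt{\mu_s}\,(0,0,\pm s,0),\qquad\tfrac12\sqrt{\mu_s}\,(0,0,0,\pm s).$$

Then $\|U\|_F=1$. On these four neurons, let $B$ have the entries

$$\tfrac12\sqrt{\mu_s}\,(1,1,-1,-1)\ \text{ in row 1},\qquad\tfrac12\sqrt{\mu_s}\operatorname{sign}(\nu_s)\,(1,1,1,1)\ \text{ in row 2}.$$

The two rows of $B$ are orthonormal, and the two coordinates of $B\sigma(Ux)$ are

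$$\frac14\sum_s\mu_s\big(|s^\top p|-|s^\top q|\big),\qquad\frac1{4r}\sum_s\nu_s\big(|s^\top p|+|s^\top q|\big).$$

The first equals $\pm\epsilon/(4\sqrt d)$ on classes 1 and 2, and vanishes on classes 3 and 4. By (6), the second vanishes on classes 1 and 2, and equals $\xi_i/(2r)$ at $x(\xi_i,z_i)$. Thus $B\sigma(UX)=V^\top Y$ for $V=[w_1/T,\ w_2/(\sqrt2r)]$. Lemma A.1 gives

$$\frac{\tau_1^L}{T^2}+\frac{\tau_2^L}{2r^2}\le1.\tag{13}$$

**Conclusion.** By (13) and (12),

$$0<\frac{T^2\tau_2^L}{2r^2}\le T^2-\tau_1^L\le\tau_1^{L-1}(S-\omega).$$

This shows that $\omega\le S$. Since $\tau_1\le T^{2/L}$ by (13), it also shows that $\tau_2^L\le2r^2T^{-2/L}S$. If $\tau_2>1$, then $S\le3\tau_2$, so $\tau_2^{L_2}\le6r^2T^{-2/L}$. In all cases,

$$S\le3\max\big\{1,(6r^2T^{-2/L})^{1/L_2}\big\}.$$

As a function of $x_1$, the output $w_2^\top f=g/\sqrt2$ has Lipschitz constant at most $\|A^\top w_2\|\sqrt\omega\le S^{L/2}$. Hence $\mathrm{sens}(f)\le2\sqrt2\,\gamma S^{L/2}$, which is the claim. ∎

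### Proofs of Theorems 5.1 and 5.2

For any $s\in Q_d$, the function $\frac T4(|s^\top p|-|s^\top q|)$ fits $w_1$, so $\rho(w_1)\le T$. The function $(\sigma(x_1)-\sigma(-x_1))/(\sqrt2\gamma)$ fits $w_2$, so $\rho(w_2)\le\sqrt2/\gamma$. Also, $\rho(w_3),\rho(w_4)\le1$.

In both theorems $T\ge1/\gamma\ge1$, so the triangle inequality gives $\rho_{\max}\le CT$. Whenever all four classes are present, (5) yields

$$\mathcal N(w_2^\top f)\le C\gamma^{-1}(\gamma T)^{1/L}.\tag{14}$$

On the event defining $\mathrm{err}(f)$, we have $|w_2^\top(f(x)-y)|\ge1/(2\sqrt2)$. By Markov's inequality, Proposition 3.2 therefore bounds $\mathrm{err}(f)$ up to a constant factor.

**Theorem 5.1.** We exclude three events of probability at most $1/n$ each: class 3 or class 4 is absent, the conclusion of Lemma B.3 fails, or the conclusion of Proposition 3.2 with $\delta=1/n$ fails for the $n$ random points. Here $T=40\sqrt2\,n^{(2M+5)/8}$.

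If $L_2\le M$, Proposition 5.3 with $r\le8\sqrt n$ gives

$$\mathrm{sens}(f)\le C_M\max\big\{n^{-1/4},\ n^{(2L_2-2M-1)/(8L_2)}\big\}\le C_M\,n^{-1/(8M)}.$$

If $L_2\ge M+1$, then $L\ge M+2$, and (14) gives

$$\mathrm{err}(f)\le C\,n^{-\frac14+\frac{2M+3}{8L}}+C\sqrt{\frac{\log n}{n}}\le C_M\,n^{-1/(8M+16)}.$$

**Theorem 5.2.** Some point of class 1 or 2 is missed with probability at most $4de^{-N/(8d)}\le4de^{-d/8}$. Class 3 or 4 is absent with probability at most $2(3/4)^N$. If $N\le2^{d/4}$, two noise vectors agree up to sign with probability at most $N^22^{-d}\le2^{-d/2}$. We exclude these events.

For the first claim, Lemma B.4 gives $r\le d2^d\le4^d\le T^{1/L}$, because $L\le M+1$. Proposition 5.3 then gives $\mathrm{sens}(f)\le C_M\gamma$.

For the second claim, $(\gamma T)^{1/L}=(2\sqrt2/\epsilon)^{1/L}\le C$. By (14), $\mathcal N(w_2^\top f)\le C\sqrt d$. Apply Proposition 3.2 to the mixture with $\delta=e^{-d}$, noting that classes 3 and 4 carry half of its mass. ∎

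## Appendix B: Technical Results

The first two lemmas are standard; see Jacot et al. (2022) and Jacot et al. (2024), respectively.

**Lemma B.1.** *For any target matrix that can be fitted, there is an optimal interpolator with all hidden widths at most $N^2$.*

*Proof.* Fix an interpolator and a hidden layer $\ell$. Project the columns of $W_{\ell+1}$ onto the column space of $W_{\ell+1}Z_\ell$. This preserves $W_{\ell+1}Z_\ell$ and does not increase the norm. The contributions of the individual neurons to $W_{\ell+1}Z_\ell$ now lie in a space of dimension at most $N^2$.

Multiplying the incoming and outgoing weights of neuron $j$ by $\sqrt{t_j}$ multiplies its contribution and its cost by $t_j$. Minimizing the cost over $t\ge0$, with the total contribution fixed, is a linear program. It has an optimal solution with at most $N^2$ non-zero entries. Repeat this for every layer, and conclude by compactness. ∎

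**Lemma B.2.** *At an optimal or locally optimal interpolator, $P\succ0$, every layer has $\|W_\ell\|_F^2=\operatorname{tr}P$, and*

$$A\,(W_{L_1+1}^\top W_{L_1+1})^jA^\top=P^{L_2+j}\qquad(j=0,1).$$

*If $L_2\ge2$, then $Z_{L-1}=W_L^+Y$.*

*Proof.* The change $(W_\ell,W_{\ell+1})\mapsto(e^{tE}W_\ell,W_{\ell+1}e^{-tE})$ preserves $f$ when $E=I$. When $\ell>L_1$, it preserves $f$ for every symmetric $E$. Differentiating the squared norm at $t=0$ shows that all Frobenius norms agree, and that $W_\ell W_\ell^\top=W_{\ell+1}^\top W_{\ell+1}$ for $L_1<\ell<L$.

The displayed identity follows by applying this relation repeatedly. Since $Y$ has rank $K$, we have $P\succ0$. If $L_2\ge2$, the columns of $Z_{L-1}$ lie in the range of $W_{L-1}$, which equals that of $W_L^\top$. So $W_LZ_{L-1}=Y$ gives $Z_{L-1}=W_L^+Y$. ∎

The next proof uses an iteration similar to that for Kashin representations in Lyubarskii and Vershynin (2010).

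**Lemma B.3.** *Let $d=400n$, and let $z_1,\dots,z_n$ be independent and uniform on $Q_d$. With probability at least $1-1/n$, for every $\xi\in\{\pm1\}^n$ the system (6) has a solution with $r\le8\sqrt n$.*

*Proof.* Let $G=[z_1,\dots,z_n]$, and let $g_k\in\{\pm1\}^n$ be the rows of $\sqrt d\,G$. Put

$$F=\min_{\|a\|=1}\frac{\|Ga\|_1}{\sqrt d}=\min_{\|a\|=1}\frac1d\sum_{k=1}^d|g_k^\top a|.$$

Khintchine's inequality, symmetrization and contraction give $\mathbb EF\ge2^{-1/2}-2\sqrt{n/d}>0.6$. Resampling the entry $g_{ki}$ increases $F$ by at most $2|a_i|/d$, where $a$ is the original minimizer. The one-sided Efron–Stein inequality gives $\operatorname{Var}F\le4/d$. By Chebyshev's inequality, $\Pr[F<1/2]\le400/d=1/n$.

Assume $F\ge1/2$. Comparing support functions, every $\beta\in\mathbb R^n$ with $\|\beta\|\le1/2$ equals $G^\top w$ for some $w$ in the convex hull of $Q_d$. Round the coordinates of $w$ independently to obtain $s\in Q_d$ with mean $w$. Then

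$$\mathbb E\|G^\top s-\beta\|^2\le\|G\|_F^2/d=n/d,$$

so some $s\in Q_d$ has $\|G^\top s-\beta\|\le1/8$. If $\beta\ge0$, the same bound holds with the entrywise absolute value $|G^\top s|$ in place of $G^\top s$.

Given $\zeta\ne0$, apply this to $\beta=\zeta_\pm/(2\|\zeta\|)$. We obtain $s^+,s^-\in Q_d$ with

$$\Big\|\zeta-2\|\zeta\|\big(|G^\top s^+|-|G^\top s^-|\big)\Big\|\le\frac{\|\zeta\|}2.$$

The two coefficients sum to zero, and their absolute values sum to $4\|\zeta\|$. Start from $\zeta=\xi$ and repeat on the residual. The accumulated coefficients converge to a solution of (6) with $r\le8\|\xi\|$. ∎

**Lemma B.4.** *Let $d$ be even and $n\le2^{d-2}$, and let $z_1,\dots,z_n\in Q_d$ be distinct up to sign. For every $\xi\in\{\pm1\}^n$, the system (6) has a solution with $r\le d2^d$.*

*Proof.* We use Fourier analysis on $\{\pm1\}^d$ with the uniform probability measure. Let $h(t)=|t_1+\dots+t_d|$. Its discrete derivative in one coordinate is the majority function of the other $d-1$ coordinates.

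Every Fourier coefficient of majority on a set of odd size is non-zero (O'Donnell, 2014, Theorem 5.19). Hence $\hat h(I)\ne0$ for every non-empty $I$ of even size. As $h$ is integer-valued, $|\hat h(I)|\ge2^{-d}$ for these sets.

Let $\phi$ equal $\xi_i$ at $\pm\sqrt d\,z_i$. Give it the values $-\xi_1,\dots,-\xi_n$ on $n$ other antipodal pairs, and zero elsewhere. Then $\phi$ is even, has mean zero, and satisfies $|\phi|\le1$.

Define $\psi$ by $\hat\psi(I)=\hat\phi(I)/\hat h(I)$ on non-empty even sets, and $\hat\psi(I)=0$ otherwise. Then $\psi*h=\phi$, $\mathbb E\psi=0$, and $\mathbb E|\psi|\le2^d$ by Parseval's identity. The coefficients $\nu_s=d\,2^{-d}\psi(\sqrt d\,s)$ solve (6) with $r\le d2^d$. ∎
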